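\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\rr{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cV{\mathcal{V}}
\def\cS{\mathcal{S}}
\def\cN{\mathcal{N}}

\title{Switching Pursuit Strategies with Order-Optimal Team Size\\for an Evader Starting in a Convex Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evader starts inside a bounded convex planar region of inradius $R$. Pursuers with the same maximum speed and capture radius $r>0$ are placed outside it. No team can guarantee capture before time $R-r$. For $r\le\delta\le R$, this paper determines, up to absolute constant factors, the least number of pursuers that guarantee capture by time $R-r+\delta$. The answer is an explicit integral over the region. For small $\delta$, it is of order $\log(R/\delta)$ for a disc or a square, $\sqrt{R/\delta}$ for a fixed noncircular ellipse, and $R/\delta$ for a fixed nonsquare rectangle. The lower bound holds for all nonanticipative strategies. The upper bound is attained by pursuers that follow paths fixed in advance and switch once to a three-pursuer game. The convex regions for which a finite team attains the time $R-r$ itself, when $r\le R/4$, are also characterized. In those regions, order $\log(R/r)$ pursuers are necessary and sufficient, whereas fixed paths followed by the two-pursuer switch of Casini and Garulli require at least order $(R/r)^{1/4}$.
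\end{abstract}

\noindent Keywords: Pursuit-evasion games; switching strategies; capture time; team size.

\section{Introduction}\label{sec:intro}

Games in which several pursuers chase one evader are a standard model for search and containment in mobile robotics \cite{chung}, and a classical subject of differential game theory \cite{isaacs}. When all agents have the same maximum speed, a lone pursuer cannot win in the open plane. The outcome then depends on how many pursuers are available and on where they start.

An evader in the interior of the convex hull of the pursuers can always be captured, for instance by parallel pursuit \cite{psh,kr}. Less is known about the minimum capture time, although its study goes back at least to \cite{ivanov}. The game with two pursuers and a positive capture radius is solved in \cite{cg2}. For three pursuers and point capture, the minimum time is known within a factor of two \cite{cg3}. An open-loop solution for larger teams is given in \cite{vonmoll}, and the recent capture time bound of \cite{patra} requires a slower evader.

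Casini and Garulli \cite{cg} proposed to split the pursuit into two phases. In the first one, the pursuers follow a simple rule, such as heading to a fixed point. The second one begins when the minimum-time game becomes equivalent to a two-pursuer game. They proved that such strategies can be winning even if the motion in the first phase does not react to the evader at all. This raises the question of how much is lost by not reacting.

This paper measures the loss by the number of pursuers needed to meet a deadline. The evader starts in a bounded convex region of inradius $R$, the pursuers are placed outside the region, and the capture radius is $r$. An evader resting at the center of a largest inscribed disc is safe until time $R-r$, so the deadline is written as $R-r+\delta$.

There are three contributions. First, for every such region and every $\delta\in[r,R]$, the least team size is determined up to absolute constant factors. Second, this size is attained, again up to a constant factor, by pursuers that go to fixed posts and wait there until three of them are called to finish the game. Third, for $r\le R/4$, the regions in which a finite team can meet the deadline with $\delta=0$ are characterized, and the least such team is shown to have size of order $\log(R/r)$. The choice of the subgame matters: if fixed paths are followed by the two-pursuer switch, at least order $(R/r)^{1/4}$ pursuers are needed, even for the deadline $2R$.

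The trade-off between team size and capture time has been studied for cops and robbers on graphs \cite{bonato}. In planar reach-avoid games with a convex target and pursuers no slower than the evader, two pursuers of a winning team already win \cite{helly}. We are not aware of earlier matching bounds on the team size for the game considered here. Three tools are borrowed: the three-pursuer estimate of \cite{cg3}, coverings of Whitney type \cite{stein}, and the random dyadic grids with good and bad cubes of Nazarov, Treil and Volberg \cite{ntv}.

Section~\ref{sec:formulation} states the problem and recalls the two subgames. Section~\ref{sec:size} gives the formula for the team size and proves the lower bounds. The switching strategies are presented in Section~\ref{sec:strategies}, and some regions are worked out in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} lists open questions. Three proofs are deferred to the Appendix.

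\subsection{Notation and definitions}
The transpose and the Euclidean norm of a vector $V$ are $V'$ and $\|V\|$. The closed disc with center $P$ and radius $a$ is $\cC(P,a)$. For a set $\mathcal{A}\subset\rr^2$, its area is $|\mathcal{A}|$, its boundary is $\partial\mathcal{A}$, and $\lambda\mathcal{A}=\{\lambda X\colon X\in\mathcal{A}\}$. A \emph{path} is a $1$-Lipschitz map from $[0,\infty)$ to $\rr^2$. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

\section{Multi-pursuer single-evader game with a deadline}\label{sec:formulation}

Let $\Omega\subset\rr^2$ be nonempty, bounded, open and convex. The evader $E$ and the pursuers $P_1,\ldots,P_p$ move along paths with
\[
E(0)\in\Omega,\qquad P_k(0)\notin\Omega,\quad k=1,\ldots,p.
\]
The region constrains only the initial positions, and all agents may cross its boundary. The evader is captured as soon as $\|P_k(t)-E(t)\|\le r$ for some $k$.

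A \emph{pursuit strategy} consists of initial positions $P_k(0)$, chosen without knowledge of $E(0)$, and of a rule assigning pursuer paths to each evader path. The rule must be nonanticipative: if two evader paths agree on $[0,t]$, so do the corresponding pursuer paths. This class allows state feedback, memory, and knowledge of the current evader velocity. A strategy \emph{meets the deadline} $T$ if it captures the evader by time $T$ on every evader path.

Let $d(X)$ be the distance from $X\in\rr^2$ to $\rr^2\setminus\Omega$. This is the earliest time at which a pursuer can be at $X$. The inradius of $\Omega$ is $R=\max d$, and the origin is chosen so that $d(0)=R$. It is assumed throughout that $0<r\le R$. No deadline smaller than $R-r$ can be met, because the evader can rest at the origin. For $0\le\delta\le R$, set
\begin{equation}\label{eq:defs}
T=R-r+\delta,\qquad L=T+r=R+\delta,\qquad h(X)=L-d(X).
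\end{equation}
The function $h$ is $1$-Lipschitz. It satisfies $\delta\le h\le L\le 2R$, and it equals $L$ exactly outside $\Omega$. The quantity of interest is
\[
N(\delta)=\min\{p\colon \text{some strategy with $p$ pursuers meets the deadline } T\},
\]
with $N(\delta)=\infty$ if there is no such strategy.

\subsection{Subgames with two and three pursuers}\label{subsec:subgames}

Consider two pursuers, in a frame where $P_i=[-b,0]'$, $P_j=[b,0]'$ and $E=[x,y]'$. By \cite{cg2}, they can force capture of a not yet captured evader if and only if $|x|<b$ and $|y|<r$. Under optimal play, capture takes place at a point $H_{ij}$ after a time
\begin{equation}\label{eq:Tij}
T_{ij}=\frac{\kappa r+|y|\sqrt{\kappa^2-4x^2(r^2-y^2)}}{2(r^2-y^2)},\qquad \kappa=b^2-x^2+y^2-r^2.
\end{equation}
The switching rule of Casini and Garulli rests on the next result \cite[Theorem~2]{cg}.

\begin{proposition}\label{prop:two}
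Suppose that $P_i,P_j$ can force capture and that
\begin{equation}\label{eq:cond2}
\|H_{ij}-P_k\|\ge T_{ij}+r,\qquad k=1,\ldots,p.
\end{equation}
Then the minimum remaining time in which the whole team can guarantee capture is $T_{ij}$.
\end{proposition}

For three pursuers, the Voronoi cell of the evader is
\[
\cV=\{X\colon \|X-E\|\le\|X-P_k\|,\ k=1,2,3\}.
\]

\begin{proposition}\label{prop:three}
If $\cV$ is bounded, the three pursuers can guarantee capture within a time equal to the diameter of $\cV$. They only need to observe the evader position every $r/2$ time units.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

For an evader that moves at full speed and whose velocity is observed, this bound is \cite[Lemma~1]{cg3}, and the strategy is the parallel pursuit of \cite{psh}. The proof is included to remove those two assumptions.

\section{Minimum team size}\label{sec:size}

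The main result expresses $N(\delta)$ through the dimensionless integral
\begin{equation}\label{eq:I}
I(\delta)=\int_\Omega\frac{dX}{h(X)^2}=\int_\Omega\frac{dX}{(R+\delta-d(X))^2}.
\end{equation}

\begin{theorem}\label{th:main}
For every nonempty bounded open convex set $\Omega\subset\rr^2$ and all $0<r\le\delta\le R$,
\[
10^{-10}\,I(\delta)\le N(\delta)\le 10^{5}\,I(\delta).
\]
\end{theorem}

The constants have not been optimized. The upper bound is Theorem~\ref{th:posts} in Section~\ref{sec:strategies}. The rest of this section proves the lower bound, by combining two necessary conditions.

It is convenient to normalize a strategy that meets the deadline, by letting all pursuers copy the displacement of the evader from the first capture time onwards. The resulting strategy is still nonanticipative. For every evader path there is now an index $k$ with $\|P_k(T)-E(T)\|\le r$, and therefore
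\begin{equation}\label{eq:serve}
\|P_k(t)-E(T)\|\le L-t,\qquad 0\le t\le T.
\end{equation}
We say that such a pursuer \emph{serves} the path.

The first condition comes from an evader that runs towards the origin and may turn back at any moment. Some pursuer must always be ready for the turn, and each pursuer can be ready only over a limited range of scales.

\begin{theorem}\label{th:log}
Let $r\le\delta\le R$. If $p$ pursuers meet the deadline $T$, then
\begin{equation}\label{eq:log}
49^{\,p}\ge\frac{R}{2\delta}.
\end{equation}
This holds even if the evader is known to start at the origin.
\end{theorem}
\begin{proof}
We may assume $\delta<R/2$. Set $n_k=P_k(0)/\|P_k(0)\|$ and identify $\rr^2$ with the complex plane. The polynomial $\prod_k(z-n_k)$ has modulus one at $z=0$. By the maximum modulus principle, there is a unit vector $u$ such that
\begin{equation}\label{eq:prod}
\prod_{k=1}^p\|u-n_k\|\ge1.
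\end{equation}
Let $P_k(t)$ denote the responses to the reference path $E(t)=\min\{t,R-t\}\,u$.

For $s\in[\delta,R/2]$, the reference path is at $su$ at time $R-s$. Consider the path that agrees with it up to that time, then goes to $2su$ at unit speed and stops. It arrives at time $R\le T$. By \eqref{eq:serve} and nonanticipativity, some $k$ satisfies
\begin{equation}\label{eq:ready}
\|P_k(R-s)-2su\|\le s+\delta.
\end{equation}
Hence the compact sets $\cS_k=\{s\in[\delta,R/2]\colon \eqref{eq:ready}\text{ holds}\}$ cover $[\delta,R/2]$.

Suppose that $\cS_k$ is nonempty, and set
\[
s_1=\max\cS_k,\qquad s_2=\min\cS_k,\qquad q=s_2/s_1,\qquad X=P_k(R-s_1)/s_1.
\]
Then
\begin{equation}\label{eq:threeineq}
n_k'X\ge1,\qquad \|X-2u\|\le1+q,\qquad \|X\|\le1+3q.
\end{equation}
The first inequality follows from $\|P_k(0)\|\ge R$ and the speed bound. The second one is \eqref{eq:ready} at $s_1$, together with $\delta\le s_2$. For the third one, \eqref{eq:ready} at $s_2$ gives $\|P_k(R-s_2)\|\le4s_2$, so that $\|P_k(R-s_1)\|\le4s_2+(s_1-s_2)$.

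Since $q\le1$, \eqref{eq:threeineq} and the parallelogram law yield
\[
\|X-n_k\|^2\le\|X\|^2-1\le15q,\qquad
\|X-u\|^2=\tfrac12\|X\|^2+\tfrac12\|X-2u\|^2-1\le9q.
\]
Thus $\|u-n_k\|\le(\sqrt{15}+3)\sqrt q<7\sqrt q$, and
\[
\int_{\cS_k}\frac{ds}{s}\le\ln\frac1q\le\ln\frac{49}{\|u-n_k\|^2}.
\]
The last expression is positive, so it also bounds the integral when $\cS_k$ is empty. Summing over $k$ and using \eqref{eq:prod} gives $\ln(R/(2\delta))\le p\ln49$.
\end{proof}

The second condition comes from an evader that reveals its destination only gradually. It shows that destinations which are far apart, compared with the values of $h$, need mostly different pursuers.

\begin{theorem}\label{th:packing}
Let $r\le\delta\le R$ and $K=10^6$. Let $X_1,\ldots,X_m\in\Omega$ satisfy
\begin{equation}\label{eq:sep}
\|X_i-X_l\|\ge K\max\{h(X_i),h(X_l)\},\qquad i\ne l.
\end{equation}
If $p$ pursuers meet the deadline $T$, then $m\le162\,p$.
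\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Neither of these two theorems uses convexity. Convexity is what makes them account, together, for the whole integral \eqref{eq:I}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Suppose that $p$ pursuers meet the deadline. Let $J=\lceil\log_2(L/\delta)\rceil$ and, for $j=0,\ldots,J$, define
\[
\sigma_j=2^j\delta,\qquad \Omega_j=\{X\in\Omega\colon h(X)<\sigma_j\}.
\]
Then $\Omega_0$ is empty and $\Omega_J=\Omega$. For $j\ge1$, the set $\Omega_j$ contains the origin, and it is convex because $d$ is concave on $\Omega$. Set $\rho_j=\sup_{X\in\Omega_j}\|X\|$ for $j\ge1$, and $\rho_0=0$.

The function $h$ grows at unit rate along a shortest segment from a point of $\Omega$ to $\partial\Omega$. Hence the inradius of $\Omega_j$ is at most $\sigma_j$. Its perimeter is at most $2\pi\rho_j$. The area of a planar convex set does not exceed its perimeter times its inradius, so $|\Omega_j|\le2\pi\rho_j\sigma_j$. Since $h\ge\sigma_j/2$ on $\Omega_j\setminus\Omega_{j-1}$,
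\begin{equation}\label{eq:Ibound}
I(\delta)\le8\pi\sum_{j=1}^J\frac{\rho_j}{\sigma_j}\le16\pi\sum_{j=1}^J\frac{\rho_j-\rho_{j-1}}{\sigma_j}.
\end{equation}
The second inequality follows by writing $\rho_j$ as a sum of increments and using $\sum_{j\ge i}1/\sigma_j\le2/\sigma_i$.

For each $j\ge1$ and each integer $i\ge1$ with $\rho_{j-1}+iK\sigma_j<\rho_j$, choose a point of $\Omega_j$ of norm $\rho_{j-1}+iK\sigma_j$. Such a point exists by convexity. If two chosen points come from indices $j'\le j$, their norms differ by at least $K\sigma_j$, and $h<\sigma_j$ at both. So the chosen points satisfy \eqref{eq:sep}, and their number $m$ satisfies
\[
\sum_{j=1}^J\frac{\rho_j-\rho_{j-1}}{K\sigma_j}\le m+J.
\]
Theorem~\ref{th:packing} gives $m\le162p$. Theorem~\ref{th:log} gives $J\le\log_2(R/(2\delta))+3\le9p$. Substituting in \eqref{eq:Ibound}, one gets $I(\delta)\le16\pi\cdot171\,Kp<10^{10}p$.
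\end{proof}

\section{Scheduled switching strategies}\label{sec:strategies}

The lower bound of Theorem~\ref{th:main} allows the pursuers to react to the evader at all times. This section shows that it is matched within a much smaller class.

\begin{definition}
In a \emph{scheduled switching strategy}, the pursuers follow paths fixed in advance until a switching time, which is determined by observing the evader. The strategy is of \emph{type~2} if the switch takes place when some pair of pursuers satisfies the hypotheses of Proposition~\ref{prop:two}. It is of \emph{type~3} if, at the switch, three pursuers start the strategy of Proposition~\ref{prop:three}.
\end{definition}

The switching fixed-point and centroid strategies of \cite{cg} are of type~2. Notice that the type~3 strategies below use a clock and a stored position sample, so they are not memoryless.

Let $r\le\delta\le R$. Choose a maximal family of \emph{posts} $M_1,\ldots,M_p\in3\Omega$ such that the discs $\cC(M_k,h(M_k)/137)$ are pairwise disjoint. The family is finite because $h\ge\delta>0$. By maximality, for each $X\in3\Omega$ there is a post with
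\[
137\|X-M_k\|\le h(X)+h(M_k)\le2h(X)+\|X-M_k\|.
\]
Therefore
\begin{equation}\label{eq:net}
\min_k\|X-M_k\|\le h(X)/68,\qquad X\in3\Omega.
\end{equation}
In the \emph{Fixed-Post Strategy} (FPS), pursuer $P_k$ starts at a point of $\rr^2\setminus\Omega$ closest to $M_k$. It goes straight to $M_k$, arrives at time $d(M_k)$ and waits there. The switching time $\tau$ is the first time at which
\begin{equation}\label{eq:switch}
L-t=\tfrac12h(E(t)).
\end{equation}
This time exists, since the left side is the larger one at $t=0$ and the smaller one at $t=L$. The three pursuers that take over are specified in the proof below.

\begin{theorem}\label{th:posts}
Let $r\le\delta\le R$. The FPS uses at most $10^5I(\delta)$ pursuers and meets the deadline $T$. Moreover, on every path with $\tau\le T-r$, it captures the evader by time $T-r$.
\end{theorem}
\begin{proof}
By convexity, $\lambda\Omega+\cC(0,R)\subset(\lambda+1)\Omega$ for all $\lambda>0$. Hence the disjoint discs around the posts lie in $4\Omega$. On the $k$-th disc one has $h\le\frac{138}{137}h(M_k)$, so the integral of $h^{-2}$ over it is at least $\pi/138^2$. On the other hand,
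\[
\int_{4\Omega}\frac{dX}{h(X)^2}=I(\delta)+\frac{15|\Omega|}{L^2}\le16\,I(\delta).
\]
Thus $p\le16\cdot138^2I(\delta)/\pi<10^5I(\delta)$.

Suppose first that $\tau>T$. Then $h(E(T))<2r\le L$, and so $E(T)\in\Omega$. By \eqref{eq:net}, there is a post within distance $r$ of $E(T)$. All posts are occupied at time $T\ge R$, and the evader is captured.

Suppose now that $\tau\le T$ and that there has been no capture on $[0,\tau]$. Both remaining claims follow if capture occurs by time $T-r$ in this case. Write $E=E(\tau)$ and $\bar h=h(E)$. If $E\notin\Omega$, then \eqref{eq:switch} gives $\tau=L/2\le R$. So $E\in2\Omega$ in any case, and $\cC(E,\bar h/2)\subset3\Omega$. Every post $M_k$ in this disc is already occupied, because
\[
d(M_k)\le d(E)+\bar h/2=L-\bar h/2=\tau.
\]
By \eqref{eq:net}, some pursuer is within $\bar h/68$ of $E$. As there has been no capture, $\bar h>68r$.

Let $\rho=\bar h/16$, and let $e_1,e_2,e_3$ be unit vectors at mutual angles $2\pi/3$. At the points $E+\rho e_j$ one has $h\le17\bar h/16$. By \eqref{eq:net}, there are occupied posts $E+z_j$ with
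\[
\|z_j-\rho e_j\|\le\rho/4,\qquad j=1,2,3.
\]
The pursuers at these posts take over. For each unit vector $v$, some $j$ has $e_j'v\ge1/2$, and hence $z_j'v\ge\rho/4$. If $E+\lambda v\in\cV$ with $\lambda\ge0$, then
\[
\lambda z_j'v\le\tfrac12\|z_j\|^2\le\tfrac{25}{32}\rho^2,
\]
so $\lambda\le25\rho/8$. The diameter of $\cV$ is therefore at most $25\bar h/64<0.4\bar h$. By Proposition~\ref{prop:three}, capture occurs by time
\[
\tau+0.4\bar h=L-0.1\bar h<L-2r=T-r.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\begin{remark}
Let $r\le\delta\le R$. If any strategy with $p$ pursuers meets the deadline, then the FPS meets it with at most $Cp$ pursuers, where $C$ is an absolute constant. The two teams may start from different positions.
\end{remark}

We now turn to $\delta=0$, where the evader must gain nothing over resting at the origin. Let
\[
\cN=\{n\colon\|n\|=1,\ Rn\in\partial\Omega\}
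\]
be the set of directions in which the inscribed disc touches the boundary. The region is called \emph{pinned} if the origin is an interior point of the convex hull of $\cN$. Discs, triangles and squares are pinned. Noncircular ellipses and nonsquare rectangles are not.

\begin{theorem}\label{th:exact}
Let $0<r\le R/4$. If $\Omega$ is not pinned, then $N(0)=\infty$. If $\Omega$ is pinned, then
\[
\tfrac18\ln(R/r)\le N(0)\le C_\Omega\ln(R/r),
\]
where $C_\Omega$ depends only on $\Omega$. The upper bound is attained by a scheduled switching strategy of type~3.
\end{theorem}
\begin{proof}
If $\Omega$ is not pinned, there is a unit vector $e$ with $n'e\le0$ for all $n\in\cN$. Each pursuer satisfies either $\|P_k(0)\|>R$ or $P_k(0)\in R\cN$. For a finite team and small $\eta>0$, it follows that $\|P_k(0)-\eta e\|>R$ for all $k$. An evader resting at $\eta e$ is then still free at time $R-r$.

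Let $\Omega$ be pinned. The lower bound follows from $N(0)\ge N(r)$ and \eqref{eq:log}, since $R/(2r)\ge\sqrt{R/r}$ and $2\ln49<8$.

For the upper bound, choose $n_1,\ldots,n_q\in\cN$ and $\mu>0$ such that $\max_in_i'X\ge\mu\|X\|$ for all $X$. A supporting line of $\Omega$ at $Rn_i$ must be tangent to $\cC(0,R)$. Hence
\begin{equation}\label{eq:support}
d(X)\le\max\{R-n_i'X,\,0\},\qquad X\in\rr^2,\quad i=1,\ldots,q.
\end{equation}
Take the FPS designed for $\delta=r$, so that $T=R$ and $L=R+r$. By \eqref{eq:support}, $\Omega\subset\cC(0,R/\mu)$ and $h(X)\ge r+\mu\|X\|$ on $\Omega$. Thus $I(r)\le2\pi\mu^{-2}\ln(1+R/r)$, which bounds the size of this team as required.

If $\tau\le R-r$, Theorem~\ref{th:posts} gives capture by time $R-r$. Otherwise $h(E(R-r))<4r<L$, and so $E(R-r)\in\cC(0,3r/\mu)$. It remains to cover this disc, at time $R-r$, by the capture discs of additional pursuers whose number does not depend on $r$.

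Call a point $Y$ admissible if $n_i'Y\ge1$ for some $i$. By \eqref{eq:support}, a pursuer can then be posted at $rY$ by time $R-r$. The closed unit discs centered at the admissible points $n_i$ cover $\cC(0,2\mu)$, since
\[
\min_i\|X-n_i\|^2\le1+\|X\|^2-2\mu\|X\|.
\]
Every $X\ne0$ has $n_i'X>0$ for some $i$. It therefore lies in the open unit disc centered at the admissible point $X+\max\{1-n_i'X,0\}\,n_i$. By compactness of the annulus $2\mu\le\|X\|\le3/\mu$, finitely many unit discs with admissible centers cover $\cC(0,3/\mu)$. Scaling this cover by $r$ gives the additional posts.
\end{proof}

When $\Omega$ is a disc, much smaller constants are obtained by keeping the centroid motion of \cite{cg} and using the three-pursuer switch.

\begin{theorem}\label{th:disc}
Let $\Omega$ be a disc of radius $R\ge r$. The deadline $R-r$ is met by a scheduled switching strategy of type~3 with at most $8\log_2(R/r)+210$ pursuers, all of which head to the center at unit speed until the switch.
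\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

With the two-pursuer switch, no choice of the scheduled paths achieves logarithmic growth.

\begin{theorem}\label{th:type2}
If a scheduled switching strategy of type~2 with $p$ pursuers meets the deadline $2R$, then
\[
p\ge\Big(\frac{R}{5r}\Big)^{1/4}-1.
\]
\end{theorem}
\begin{proof}
Set $a=R/(p+1)^2\le R/4$. The claim is equivalent to $a^2\le5Rr$, so we may assume $a>r$. Let $Q_k$ be the scheduled path of the $k$-th pursuer. Say that $Q_k$ blocks a unit vector $u$ if $\|Q_k(t)-tu\|\le a$ for some $t$. Such a time satisfies $R-t\le t+a$, and hence $t\ge3R/8>a$.

If $Q_k$ blocks $u_1$ and $u_2$ at times $t_1\le t_2$, then
\[
(t_2-t_1)^2+t_1t_2\|u_1-u_2\|^2=\|t_1u_1-t_2u_2\|^2\le(t_2-t_1+2a)^2.
\]
This gives $t_1t_2\|u_1-u_2\|^2\le4at_2$, and so $\|u_1-u_2\|^2\le4a/t_1<16/(p+1)^2$. Now $p+1$ equally spaced unit vectors have mutual distances at least $2\sin(\pi/(p+1))\ge4/(p+1)$. Each pursuer blocks at most one of them, so one of them, say $u$, is not blocked.

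Let the evader follow $E(t)=tu$ until the switch. It stays farther than $a$ from all pursuers, so a switch must precede capture. At the switch, in the frame of Section~\ref{subsec:subgames}, one has $(b\pm x)^2>a^2-y^2>0$ and $|x|<b$. Hence $b^2-x^2>a^2-y^2$, that is, $\kappa>a^2-r^2$. By Proposition~\ref{prop:two} and \eqref{eq:Tij},
\[
2R\ge T_{ij}\ge\frac{a^2-r^2}{2r}.
\]
Therefore $a^2\le4Rr+r^2\le5Rr$.
\end{proof}

The evader in this proof starts at the origin. The bound thus remains valid if the scheduled paths are allowed to depend on $E(0)$.

\section{Examples}\label{sec:examples}

Theorem~\ref{th:main} reduces the team size to a one-dimensional integral. Let $A(\sigma)$ be the area of $\{X\colon d(X)>R-\sigma\}$, for $0\le\sigma\le R$. Then
\begin{equation}\label{eq:layers}
I(\delta)=\int_0^R\frac{dA(\sigma)}{(\sigma+\delta)^2}=\frac{|\Omega|}{L^2}+2\int_0^R\frac{A(\sigma)}{(\sigma+\delta)^3}\,d\sigma.
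\end{equation}
In all the examples, $r\le\delta\le R$.

\begin{example}
Let $\Omega$ be a disc, or a polygon whose sides are all tangent to one inscribed circle, such as a triangle or a square. Then $A(\sigma)=|\Omega|\sigma^2/R^2$, and
\[
I(\delta)=\frac{2|\Omega|}{R^2}\left(\ln\frac{R+\delta}{\delta}-\frac{R}{R+\delta}\right),\qquad
N(\delta)\asymp\frac{|\Omega|}{R^2}\ln\frac{2R}{\delta}.
\]
The best achievable excess $\delta$ thus decays exponentially with the team size, until it reaches $r$.
\end{example}

\begin{example}
Let $\Omega$ be a rectangle with sides $2R$ and $2R+\ell$. Then $A(\sigma)=4\sigma^2+2\ell\sigma$, and
\[
N(\delta)\asymp\ln\frac{2R}{\delta}+\frac{\ell}{\delta}.
\]
Any fixed elongation of a square turns the logarithmic law into a linear one.

An open-loop analysis does not detect this rate. If the evader had to announce its path, it would be enough that the discs $\cC(P_k(0),L)$ cover all possible points $E(T)$. Pursuers spaced $\sqrt{R\delta}$ apart along the sides cover $\Omega$ in this sense, and a number of pursuers independent of $\delta$ cover the remaining points. For a fixed rectangle, $O(\sqrt{R/\delta})$ pursuers would then suffice.
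\end{example}

\begin{example}
Let $\Omega$ be a fixed ellipse with semi-axes $b>R$. Along the minor axis, $d=R-|y|$. Along the major axis, near the center,
\[
d=R\sqrt{1-x^2/(b^2-R^2)}.
\]
The set $\{d>R-\sigma\}$ is convex and symmetric about both axes, so its area is of order $\sigma^{3/2}$ for small $\sigma$. By \eqref{eq:layers}, $N(\delta)$ is of order $\sqrt{R/\delta}$, with constants depending on $b/R$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For an evader starting in a bounded convex planar region, the number of equally fast pursuers needed to meet the deadline $R-r+\delta$ has been determined up to absolute constants, in the range $r\le\delta\le R$. In this range, a first phase that does not react to the evader costs only a constant factor in team size, provided that it ends with a three-pursuer game.

Several questions remain open. The constants in Theorem~\ref{th:main} are too far apart for design purposes, and the sharp coefficient of the logarithm is unknown even for the disc. For regions that are not pinned, the order of $N(\delta)$ in the range $0<\delta<r$ has not been determined. It is also not known whether the exponent $1/4$ in Theorem~\ref{th:type2} is sharp, or whether Theorem~\ref{th:main} extends to nonconvex regions and to higher dimensions.

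\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:three}}

Let the current time be $0$, and assume that capture has not occurred. Set $\rho_k=\|P_k-E\|$ and $n_k=(P_k-E)/\rho_k$. The initial cell $\cV$ is a triangle. Its $k$-th side has outer normal $n_k$ and lies on a line at distance $\rho_k/2$ from $E$. Let $\ell_k$ be the length of this side, so that $\ell=\max_k\ell_k$ is the diameter. Then $\sum_k\ell_k\rho_k=4|\cV|$, and the minimum width of $\cV$ is $w=2|\cV|/\ell$.

Suppose first that the evader velocity $v$ is known. Let the pursuers play
\[
\dot P_k=v-\lambda_k(v)\,n_k,\qquad \lambda_k(v)=\max\{\lambda\ge0\colon\|v-\lambda n_k\|\le1\}.
\]
The directions $n_k$ remain constant, and $\dot\rho_k=-\lambda_k(v)$. The function $\lambda_k$ is concave on the unit disc, and it equals $2\max\{n_k'v,0\}$ on the unit circle.

For a unit vector $v$, the sum $\sum_k\ell_k\max\{n_k'v,0\}$ is the length of the projection of $\cV$ onto a line orthogonal to $v$. It is therefore at least $w$. By concavity, $\sum_k\ell_k\lambda_k(v)\ge2w$ whenever $\|v\|\le1$. With the initial lengths $\ell_k$ kept as weights, $\sum_k\ell_k\rho_k$ thus decreases at rate at least $2w$. Some $\rho_k$ must vanish by time $4|\cV|/(2w)=\ell$.

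Now suppose that only the positions $E(j\eta)$, $j=0,1,\ldots$, are observed, where $\eta=r/2$. Define a fictitious evader by $\widetilde E(0)=E(0)$ and $\widetilde E((j+1)\eta)=E(j\eta)$, with linear interpolation. Its speed is at most one, and its velocity on $[j\eta,(j+1)\eta]$ is known at time $j\eta$. Moreover, $\|\widetilde E(t)-E(t)\|\le2\eta=r$ for all $t$. If the pursuers play the above strategy against $\widetilde E$, one of them reaches it by time $\ell$, and is then within distance $r$ of $E$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:packing}}

The proof relies on a lemma. It says that a pursuer can still serve a destination with small $h$ only if the destination is close to the straight continuation of its displacement so far.

\begin{lemma}\label{lem:aim}
Let $P$ be a path with $P(0)\notin\Omega$, and let $0<t<L$. Set $s=L-t$ and
\[
Y=P(t)+\frac st\big(P(t)-P(0)\big).
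\]
If $\|X-P(t)\|\le s$, then $\|X-Y\|^2\le2Lh(X)s/t$.
\end{lemma}
\begin{proof}
The vectors $v=(P(t)-P(0))/t$ and $w=(X-P(t))/s$ have norm at most one. Since $\|X-P(0)\|\ge d(X)=L-h(X)\ge0$,
\[
(L-h(X))^2\le\|tv+sw\|^2=L\big(t\|v\|^2+s\|w\|^2\big)-ts\|v-w\|^2\le L^2-ts\|v-w\|^2.
\]
Hence $ts\|v-w\|^2\le2Lh(X)$. The claim follows from $X-Y=s(w-v)$.
\end{proof}

Write $h_i=h(X_i)$. For $j\ge0$, set $s_j=2^{-j-1}T$ and $t_j=T-s_j$. Since $r\le R\le T$, one has $t_j\ge s_0\ge L/4$.

\emph{Choice of a grid.} Let $Z$ be uniformly distributed in $[0,s_0)^2$. The grid of level $j$ consists of the half-open squares of side $s_j$ with vertices in $Z+s_j\mathbb{Z}^2$. These grids are nested. Call $X_i$ \emph{bad} if, for some $j$ with $s_j\ge Kh_i/3$, it is within distance $9\sqrt{h_is_j}$ of a grid line of level $j$. Otherwise, call it \emph{good}.

For a given $j$, the event in question has probability at most $36\sqrt{h_i/s_j}$. Summing a geometric series, $X_i$ is bad with probability at most
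\[
\frac{36\sqrt{3/K}}{1-2^{-1/2}}<\frac12.
\]
Fix a value of $Z$ for which at least $m/2$ points are good.

\emph{Evader paths.} In each square of level $0$ that meets $\Omega$, fix one starting point belonging to $\Omega$. The path $E_i$ begins at the starting point of the square of level $0$ containing $X_i$. At each time $t_j$, it is at the center of the square of level $j$ containing $X_i$. It is linear in between, and $E_i(t)=X_i$ for $t\ge T$. Its speed is at most $1/\sqrt2$. If $X_i$ and $X_l$ share a square of level $j$, then $E_i$ and $E_l$ agree on $[0,t_j]$.

\emph{Counting.} Suppose that the same pursuer $P_k$ serves $E_i$ and $E_l$, where $X_i\ne X_l$ are good and share a square of level $0$. Assume $h_i\ge h_l$, and let $j$ be the last level at which the two points share a square. By \eqref{eq:sep}, $Kh_i\le\sqrt2s_j$. Consequently,
\[
s_{j+1}\ge Kh_i/3,\qquad r\le\delta\le h_i\le s_j/8.
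\]
By nonanticipativity, $P_k(t_j)$ is the same in the two plays. So is the point $Y$ of Lemma~\ref{lem:aim} for $t=t_j$. By \eqref{eq:serve}, the lemma applies to both $X_i$ and $X_l$, with $s=s_j+r\le9s_j/8$ and $2L/t_j\le8$. Both points are therefore within $3\sqrt{h_is_j}$ of $Y$, and
\[
\|X_i-X_l\|\le6\sqrt{h_is_j}<9\sqrt{h_is_{j+1}}.
\]
The segment joining them meets a grid line of level $j+1$. Hence $X_i$ is bad, a contradiction.

It follows that each pursuer serves the path of at most one good point in each square of level $0$. By \eqref{eq:serve} at $t=0$, the destinations served by $P_k$ lie in $\cC(P_k(0),L)$. Since $L\le4s_0$, this disc meets at most $81$ squares of level $0$. Every path is served by some pursuer, so $m/2\le81p$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:disc}}

Let $J=\max\{0,\lceil\log_4(R/(40r))\rceil\}$. Place $210$ equally spaced pursuers on $\partial\Omega$, and call them the inner ring. Their angular spacing is less than $0.03$. For $j=1,\ldots,J$, let ring $j$ consist of $16$ equally spaced pursuers on the circle of radius $R+4^{-j}R$ about the origin. The team size is $210+16J\le210+8\log_2(R/r)$.

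All pursuers head to the origin at unit speed. With $s=R-t$, the inner ring has radius $s$ and ring $j$ has radius $s+4^{-j}R$. The switch occurs at the first time at which $\|E(t)\|=1.01s$.

If there is no switch by time $R-r$, then at that time $\|E\|<1.01r$. The inner pursuer $P$ closest in angle to $E$ satisfies
\[
\|E-P\|^2\le r^2+\|E\|^2-2r\|E\|\cos0.015\le r^2,
\]
and the evader is captured.

Suppose instead that the switch occurs at some $s\ge r$, with no capture up to that time. An inner pursuer is within $0.01s+0.015s=s/40$ of the evader, so $40r<s<R$. Hence $J\ge1$ and $s>4^{-J}R$. There is therefore a $j\in\{1,\ldots,J\}$ with $s/4\le4^{-j}R\le s$.

Rotate and rescale so that $s=1$ and $E=[1.01,0]'$. Select two inner pursuers, with polar angles $\psi_1$ and $-\psi_2$, where $\psi_1,\psi_2\in[0.03,0.06]$. Select also a pursuer $P=\rho[\cos\beta,\sin\beta]'$ of ring $j$ with $|\beta|\le\pi/16<0.2$, and note that $5/4\le\rho\le2$. Let $\cV$ be the Voronoi cell of the evader with respect to these three pursuers.

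Each $[x,y]'\in\cV$ satisfies
\[
y\sin\psi_1\le(1.01-\cos\psi_1)\,x-0.01005\le(1.01-\cos\psi_1)(x-0.85),
\]
where the second inequality uses $1.01-\cos\psi_1\le0.0118$. The same bound holds with $-y$ and $\psi_2$ in place of $y$ and $\psi_1$. Moreover,
\[
0<\frac{1.01-\cos\psi_i}{\sin\psi_i}=\frac{0.01}{\sin\psi_i}+\tan\frac{\psi_i}{2}<0.334+0.031<\frac{10}{27}.
\]
The two bounds together imply $x\ge0.85$ and $|y|\le\frac{10}{27}(x-0.85)$.

A point $X$ of this wedge with $x=7/4$ has $|y|\le1/3$. Using $\cos\beta\ge0.98$ and $|\sin\beta|\le0.2$, one gets
\[
\|X-P\|^2-\|X-E\|^2=\rho^2-2\rho\big(\tfrac74\cos\beta+y\sin\beta\big)+2.5149\le\rho^2-3.29\rho+2.515.
\]
The last expression is convex in $\rho$ and negative at both $\rho=5/4$ and $\rho=2$. Hence $\cV$ does not meet the line $x=7/4$. Being convex and containing $E$, it lies in the triangle with vertices $[0.85,0]'$ and $[7/4,\pm1/3]'$, whose diameter is less than $0.96$.

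In the original units, Proposition~\ref{prop:three} gives capture by time $R-s+0.96s=R-0.04s<R-r$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{chung} T.~H. Chung, G.~A. Hollinger, and V.~Isler, ``Search and pursuit-evasion in mobile robotics,'' \emph{Autonomous Robots}, vol.~31, no.~4, pp.~299--316, 2011.

\bibitem{isaacs} R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{psh} B.~N. Pshenichnyi, ``Simple pursuit by several objects,'' \emph{Cybernetics}, vol.~12, no.~3, pp.~484--485, 1976.

\bibitem{kr} S.~Kopparty and C.~V. Ravishankar, ``A framework for pursuit evasion games in $\rr^n$,'' \emph{Information Processing Letters}, vol.~96, no.~3, pp.~114--122, 2005.

\bibitem{ivanov} R.~P. Ivanov and Yu.~S. Ledyaev, ``Time optimality for the pursuit of several objects with simple motion in a differential game,'' \emph{Trudy Mat. Inst. Steklova}, vol.~158, pp.~87--97, 1981.

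\bibitem{cg2} M.~Casini and A.~Garulli, ``A two-pursuer one-evader game with equal speed and finite capture radius,'' \emph{Journal of Intelligent \& Robotic Systems}, 2022.

\bibitem{cg3} M.~Casini and A.~Garulli, ``Cooperative versus decentralized strategies in three-pursuer single-evader games,'' arXiv:2001.09048, 2020. See also ``On the advantage of centralized strategies in the three-pursuer single-evader game,'' \emph{Systems \& Control Letters}, 2022.

\bibitem{vonmoll} A.~Von Moll, D.~Casbeer, E.~Garcia, D.~Milutinovi\'c, and M.~Pachter, ``The multi-pursuer single-evader game: A geometric approach,'' \emph{Journal of Intelligent \& Robotic Systems}, vol.~96, pp.~193--207, 2019.

\bibitem{patra} D.~Patra, P.~Surve, A.~R. Hota, and S.~D. Bopardikar, ``Encirclement guaranteed finite-time capture against unknown evader strategies,'' arXiv:2603.15278, 2026.

\bibitem{cg} M.~Casini and A.~Garulli, ``A family of switching pursuit strategies for a multi-pursuer single-evader game,'' arXiv:2407.19954, 2024.

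\bibitem{bonato} A.~Bonato, X.~P\'erez-Gim\'enez, P.~Pra{\l}at, and B.~Reiniger, ``The game of overprescribed Cops and Robbers played on graphs,'' \emph{Graphs and Combinatorics}, vol.~33, pp.~801--815, 2017.

\bibitem{helly} T.~Zhao and Z.~Ji, ``Helly numbers of reach-avoid games,'' arXiv:2612.25999, 2026.

\bibitem{stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970, ch.~VI.

\bibitem{ntv} F.~Nazarov, S.~Treil, and A.~Volberg, ``The $Tb$-theorem on non-homogeneous spaces,'' \emph{Acta Mathematica}, vol.~190, pp.~151--239, 2003.

\end{thebibliography}

\end{document}
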